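# Variational Bayes Can Outperform the Dirichlet Process Posterior in Sparse Sequence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang and Liang (2017) estimate a sparse vector of $n$ normal means by fitting a Dirichlet process mixture with mean field variational Bayes, rounding the cluster assignments, and using the result as a prior. Their theory takes suitable cluster centers as given and does not cover this procedure. We analyze the procedure itself, for vectors with at most $s\le n^{1-\delta}$ nonzero entries. The truncation level $T$ grows slowly with $n$, and the entries are bounded by $T^{1/8}$, which allows any polylogarithmic signal size. If the Gaussian base measure is wide enough, or if $s\ge T^2$, the resulting posterior contracts at the minimax rate. With the untempered likelihood, its mean attains the exact minimax constant in probability. In contrast, the exact Dirichlet process posterior has expected squared loss at least $n^{1/2-o(1)}$ at every such vector. For $s\le n^{1/2-\delta}$, the variational approximation improves on it by a power of $n$ even before rounding. The results hold for every global maximizer of the variational objective, and for every fixed point of coordinate ascent that passes an explicit list of checks.

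## 1 Introduction

Suppose that we observe
$$X_i=\theta_i^*+e_i,\qquad i=1,\dots,n,$$
with independent standard normal errors $e_i$. The unknown mean belongs to the bounded nearly black class
$$\Theta(s,B)=\{\theta\in\mathbb R^n:\ \#\{i:\theta_i\ne0\}\le s,\ \max_i|\theta_i|\le B\}.$$
The sparsity level $s\ge1$ is unknown. If $s=o(n)$ and $B\ge\sqrt{2\log n}$, the minimax squared error is $(2+o(1))s\log(n/s)$, both in expectation (Donoho et al., 1992) and in probability (Su and Candès, 2016).

Suitable thresholding rules attain this bound adaptively (Abramovich et al., 2006; Su and Candès, 2016). Two-group priors with heavy-tailed slabs attain its order (Johnstone and Silverman, 2004; Castillo and van der Vaart, 2012). These methods do not pool signals of similar size.

Ouyang and Liang (2017) proposed to pool them by clustering. They place a Dirichlet process prior on the distribution of the means, with a point mass at zero in its base measure. They approximate the posterior by the method of Blei and Jordan (2006), give each observation its most probable label, and use the empirical distribution of the labeled centers as a prior. The estimator does very well in their simulations. Their theorems, however, concern another prior, whose centers are assumed to lie near the unknown signals.

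In this paper we prove minimax guarantees for the procedure that they implement. The natural strategy would be to prove them for the exact posterior and then transfer them to its approximation. That strategy cannot work in the very sparse case, because we show that the exact posterior misses the minimax rate by a power of $n$ whenever $s\le n^{1/2-\delta}$.

The reason is that almost $\sqrt n$ null coordinates can be moved to a spurious cluster without changing the mixture likelihood appreciably. The exact posterior does not remove such clusters. The mean field objective charges for each cluster in proportion to the logarithm of its size, and this charge removes the largest spurious ones. Rounding removes the remaining excess mass.

Section 2 states the results. Section 3 describes the variational solutions to which they apply. The proofs follow the discussion in Section 4.

The closest earlier work is as follows.

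- Ouyang and Liang build on Martin and Walker (2014), who center a Gaussian slab at each observation. Both analyses use a fractional likelihood. The clustering step studied here uses the full likelihood, and its centers and weights are learned.
- Jiang and Zhang (2009) prove oracle inequalities for the nonparametric maximum likelihood estimator (NPMLE). Ignatiadis and Kankanala (2026) do so for the Dirichlet process posterior mean when the means are bounded. These results concern point estimates and have polylogarithmic remainders. We borrow the likelihood bounds of this literature, which go back to Ghosal and van der Vaart (2001). Our control of false labels is modeled on the score equation argument of Johnstone and Silverman (2004).
- Miller and Harrison (2013) show that Dirichlet process posteriors create extra clusters. For samples from a fixed finite mixture, Ascolani (2026) identifies $n^{-1/2}$ as the scale of their weight. Theorem 3 is a counterpart for sparse deterministic means. Castillo and Mismer (2018) found a different failure of a full posterior in this model.
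- General convergence theorems for variational Bayes (Chérief-Abdellatif and Alquier, 2018; Alquier and Ridgway, 2020; Zhang and Gao, 2020) use conditions that also give the same rate for the posterior being approximated. They therefore cannot yield our results. Zhang and Gao observe that a variational family can act as a regularizer and improve the rate. Here this happens for the standard family. The logarithmic cost of redundant components was found for finite mixtures by Watanabe and Watanabe (2006).

## 2 Main Results

The working model is
$$\theta_i\mid G\overset{iid}{\sim}G,\qquad G\sim\mathsf{DP}(1,G_0),\qquad G_0=w_0\delta_0+(1-w_0)\mathsf N(0,\sigma^2),$$
where $w_0\in(0,1)$ is fixed. The concentration parameter is one, as in Ouyang and Liang's implementation. We write $\Pi(\cdot\mid X)$ for the exact posterior.

For the variational step, the stick breaking representation is truncated at $T$. Thus $V_1,\dots,V_{T-1}$ are uniform, $V_T=1$, $\pi_t=V_t\prod_{u<t}(1-V_u)$, $\eta_t\sim G_0$, $Z_i\sim\pi$ and $\theta_i=\eta_{Z_i}$. Let $q=q(V)q(\eta)\prod_iq(Z_i)$ be a *stable fixed point* of mean field coordinate ascent, as defined in Section 3. Every global maximizer of the evidence lower bound is one. Write
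$$r_{it}=q(Z_i=t),\qquad q(\eta_t)=p_t\delta_0+(1-p_t)\mathsf N(m_t,\tau_t^2).$$

Observation $i$ receives the label in $\{0,\dots,T\}$ with the highest score. Label $0$ has score $\sum_tr_{it}p_t$, and label $t\ge1$ has score $r_{it}(1-p_t)$. Let $c_t$ be the number of observations with label $t$, and put $m_0=0$. Under the final posterior $Q_n$ the coordinates are independent, and $\theta_i$ is set to $m_t$ with probability
$$Q_{it}\propto c_t\exp\{-\kappa(X_i-m_t)^2/2\},\qquad t=0,\dots,T.$$
Here $\kappa\in(0,1]$ is fixed. The estimator $\hat\theta$ is the mean of $Q_n$.

The quantities $s,B,\sigma,T$ may depend on $n$. Put $\Lambda=T^{1/8}$.

**Condition 1.** $\sigma\ge1$, $\ \max(\log n,\sigma,B)\le\Lambda$, and $\log T=o(\sqrt{\log n})$.

If $B$ and $\sigma$ are bounded by powers of $\log n$, then $T$ can be taken to be a power of $\log n$.

**Condition 2.** Either $\sigma\ge\max(B,\sqrt{\log n})$, or $s\ge T^2$.

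The second alternative permits a Gaussian base measure with fixed variance. Some restriction of this kind is necessary. If the only signal equals $B$, formula (1) below gives $m_t\le B\sigma^2/(1+\sigma^2)+\max_i|e_i|$ for every $t$. The minimax rate therefore fails when $s=1$, $B=\log n$ and $\sigma$ is fixed.

All statements below are uniform over $\theta^*\in\Theta(s,B)$ and over stable fixed points. Probabilities refer to the true distribution of $X$, and $\delta\in(0,1/2)$ is fixed. The main step is to control the labels.

**Lemma 1.** *Assume Condition 1 and $s\le n^{1-\delta}$. With probability tending to one there is a set $\mathcal N\ni0$ of labels such that $m_t^2\le Cs/n$ for $t\in\mathcal N$, and $\sum_{t\notin\mathcal N}c_t=O_P(s)$. If $s\le n^{1/2-\delta}$, one can take $\mathcal N=\{0\}$.*

This gives concentration at the minimax rate, without any separation or clustering assumption on the signals.

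**Theorem 1.** *Assume Conditions 1 and 2 and $s\le n^{1-\delta}$. Then*
$$\int\|\theta-\theta^*\|^2\,dQ_n(\theta)=O_P\{s\log(n/s)\}.$$
*If $s\le n^{1/2-\delta}$, the expected number of nonzero coordinates under $Q_n$ is $O_P(s)$.*

For the posterior mean we obtain the leading constant.

**Theorem 2.** *Assume Conditions 1 and 2 and $s\le n^{1-\delta}$. Then*
$$\|\hat\theta-\theta^*\|^2\le\{2/\kappa+o_P(1)\}\,s\log(n/s).$$

With $\kappa=1$ this is the exact minimax constant. The choice $\kappa=0.99$ of Ouyang and Liang costs at most about one percent. The theorem includes bounded $s$.

The exact posterior behaves differently.

**Theorem 3.** *Assume Condition 1 and $s=o(n)$. For every $\epsilon>0$, with probability tending to one,*
$$\int\|\theta-\theta^*\|^2\,d\Pi(\theta\mid X)\ge n^{1/2-\epsilon}.$$
*If also $\sigma=o(\log n)$, then $\Pi(\|\theta-\theta^*\|^2\le n^{1/2-\epsilon}\mid X)\to0$ in probability.*

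Our last result shows that the variational approximation alone accounts for a polynomial part of the improvement. Let $\gamma=\sqrt{1+\sigma^{-2}}-\sigma^{-1}$, so that $\sqrt2-1\le\gamma<1$.

**Theorem 4.** *Assume Condition 1 and $s\le n^{1/2-\delta}$. For every $\epsilon>0$, with probability tending to one,*
$$\int\|\theta-\theta^*\|^2\,dq\le n^\epsilon\big(s^{1/2}n^{1/4}+n^{1/2-\gamma^2/4}\big).$$

The second term can be omitted if $\sigma\to\infty$. For the value $\sigma=6$ used by Ouyang and Liang it is less than $n^{0.33}$.

## 3 Implementation

### 3.1 The Variational Objective

Let $\varphi$ be the standard normal density and $f_G(x)=\int\varphi(x-\mu)\,dG(\mu)$. For an assignment matrix $r$, put
$$N_t=\sum_ir_{it},\qquad Y_t=\sum_ir_{it}X_i,\qquad N_{\ge t}=\sum_{u\ge t}N_u.$$
Given $r$, the optimal remaining factors are $q(V_t)=\mathsf{Beta}(1+N_t,1+N_{\ge t+1})$ for $t<T$, and
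$$\tau_t^2=\frac1{N_t+\sigma^{-2}},\qquad m_t=\tau_t^2Y_t,\qquad \frac{p_t}{1-p_t}=\frac{w_0}{1-w_0}\frac{\sigma}{\tau_t}e^{-m_t^2/(2\tau_t^2)}.\tag{1}$$
Substitute these factors into the evidence lower bound and telescope the beta functions. The result is
$$\mathcal L(r)=\sum_i\log\varphi(X_i)-\log n!+\sum_{t\le T}F_t-\sum_{t<T}\log(1+N_{\ge t}),\tag{2}$$
where
$$F_t=\log M(N_t,Y_t)+\log\Gamma(1+N_t)-\sum_ir_{it}\log r_{it},$$
$$M(N,Y)=w_0+\frac{1-w_0}{\sqrt{1+\sigma^2N}}\exp\Big\{\frac{Y^2}{2(N+\sigma^{-2})}\Big\}.$$

Let $\mu_t=(1-p_t)m_t$ and $v_t$ be the mean and variance of $q(\eta_t)$, and let $K_t=\mathrm{KL}(q(\eta_t)\|G_0)$. Put
$$\omega_t=\exp(\mathbb E_q\log\pi_t-v_t/2),\qquad \hat f(x)=\sum_t\omega_t\varphi(x-\mu_t).$$
By Jensen's inequality, $\sum_t\omega_t\le1$. At a fixed point of coordinate ascent,
$$r_{it}=\frac{\omega_t\varphi(X_i-\mu_t)}{\hat f(X_i)},\qquad \mathcal L(r)=\sum_i\log\hat f(X_i)-\sum_{t<T}\mathrm{KL}(q(V_t)\|\mathsf{Unif})-\sum_tK_t.\tag{3}$$

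### 3.2 Reaching a Stable Fixed Point

Coordinate ascent is often supplemented by birth and merge moves (Hughes and Sudderth, 2013). We use the following ones. A new column of mass $N$ is always inserted just before the first column with $N_{\ge t}\le T(1+N)$, or last if there is none. Zero columns are appended to restore the width $T$.

A *birth* at $i$ transfers all of row $i$ to column $T$ and reinserts that column.

For a set $\mathcal A$ of columns, put
$$a_i=\sum_{t\in\mathcal A}r_{it},\qquad N_{\mathcal A}=\sum_ia_i,\qquad G_{\mathcal A}=\sum_{t\in\mathcal A}\frac{N_t}{N_{\mathcal A}}\delta_{\mu_t}.$$
Let $G'=\sum_jw'_j\delta_{\nu_j}$ have at most $|\mathcal A|$ atoms. A *replacement* of $\mathcal A$ by $G'$ deletes the columns in $\mathcal A$ and inserts the columns
$$r'_{ij}=a_iw'_j\varphi(X_i-\nu_j)/f_{G'}(X_i).\tag{4}$$
Recall that the $J$-point Gauss quadrature of a distribution has at most $J$ atoms, lies in the convex hull of its support, and has the same first $2J-1$ moments. Three types of replacement are needed, with $y\ge0$ arbitrary.

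- **(R1)** $\mathcal A=\{t:|\mu_t|\le y\}$ and $G'=\delta_0$.
- **(R2)** $\mathcal A=\{t:|\mu_t|\le y,\ N_t\ge\sqrt n\}$ and $G'$ is a Gauss quadrature of $G_{\mathcal A}$.
- **(R3)** $\mathcal A$ is a pair, and $G'$ has two atoms with weights $1-n^{-0.1}$ and $n^{-0.1}$, and the same mean and variance as $G_{\mathcal A}$.

There are $n+O(T^2)$ moves in all. Put $R=2\Lambda$. Let $r^\circ$ be given by (4) with $a_i=1$, where $G'$ is the $\lceil10R^2\rceil$-point quadrature of the NPMLE. The NPMLE is the solution of a convex problem.

**Definition.** A fixed point $r$ is *stable* if $\mathcal L(r)\ge\mathcal L(r^\circ)$ and no birth or listed replacement increases $\mathcal L$ by more than one.

To obtain one, start at $r^\circ$, run coordinate ascent to a limit point, apply a move that gains more than one, and repeat. We always have $\mathcal L\le\max_G\sum_i\log f_G(X_i)$. By Lemma 3(a) below, only $O(\sqrt T)$ moves are therefore accepted, with probability tending to one.

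## 4 Conclusions and Discussions

Under Conditions 1 and 2, and for $s\le n^{1-\delta}$, the clustering procedure of Ouyang and Liang is minimax without knowledge of the centers or of $s$. Its variational step was introduced to save computing time. In the very sparse case it also removes a statistical defect of the exact posterior.

Several questions remain. Our bounds hold in probability, and $T$ must grow, whereas Ouyang and Liang use $T=10$. We bound the number of accepted moves but not the number of coordinate ascent iterations. We also do not know whether $q$ itself attains the minimax rate when $\sigma$ is large: Theorem 4 closes only half of the gap in the exponent.

## Proofs

Condition 1 and $s=o(n)$ are assumed throughout. Write $\ell=\log n$. The constants $C,c>0$, and those implicit in $\lesssim$, depend only on $w_0,\kappa,\delta,\epsilon$. Note that $T^C=n^{o(1)}$.

Assertions are made for large $n$, on events of probability tending to one that do not depend on the choice of fixed point. We always include the event $\max_i|e_i|\le2\sqrt\ell$, on which $|X_i|,|m_t|,|\mu_t|\le R$. An index is *null* if $\theta_i^*=0$ and a *signal* otherwise.

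Let $e$ be standard normal, with distribution function $\Phi=1-\bar\Phi$. Put
$$L_\mu(x)=e^{\mu x-\mu^2/2},\quad L_G=\frac{f_G}{\varphi},\quad f_*(x)=\frac1n\sum_i\varphi(x-\theta_i^*),\quad \rho_i(G)=\log\frac{f_G(X_i)}{f_*(X_i)}.$$
Then $f_*\ge\varphi/2$ and $\mathbb E\sum_ig(X_i)=n\int gf_*$. Let $h^2(f,f_*)=\int(\sqrt f-\sqrt{f_*})^2$. Suprema of smooth processes are bounded through the elementary inequality
$$\sup_I\xi^2\le\int_I\{2\xi^2+(\xi')^2\}\quad\text{for a unit interval } I.\tag{5}$$

### Preliminary Lemmas

**Lemma 2.**

*(a) If $G$ is a probability on $[-R,R]$ and $G'$ is its $\lceil10R^2\rceil$-point quadrature, then $|f_{G'}/f_G-1|\le n^{-2}$ on $[-2R,2R]$.*

*(b) Simultaneously for all such $G$, $\ \sum_i\rho_i(G)\le C\Lambda^4-nh^2(f_G,f_*)/2$.*

*(c) Every subprobability $G$ on $\mathbb R$ with $\sum_i\rho_i(G)\ge-C\Lambda^4$ satisfies $\sum_i\min\{\rho_i(G)^2,1\}\lesssim\Lambda^4$.*

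*Proof.* For real $x$ and complex $|\mu|\le2R$ we have $|\varphi(x-\mu)|\le e^{2R^2}$. By Cauchy's estimate, the Taylor polynomial in $\mu$ of degree $2J-1$ has error at most $2^{1-2J}e^{2R^2}$ on $[-R,R]$. Since $f_G\ge\varphi(3R)$ on $[-2R,2R]$, (a) follows.

Round the atoms and weights of the quadratures to precision $e^{-7R^2}$. This gives at most $e^{C\Lambda^4}$ densities. One of them approximates $f_G$ to relative error $2n^{-2}$ on $[-2R,2R]$, and hence to Hellinger distance $C/n$. For each such density $f$, the inequality of arithmetic and geometric means gives
$$\mathbb E\prod_i\sqrt{f(X_i)/f_*(X_i)}\le\Big(\int\sqrt{ff_*}\Big)^n\le e^{-nh^2(f,f_*)/2}.$$
Markov's inequality and a union bound prove (b).

Moving mass outside $[-R,R]$ to the nearest endpoint increases every $f_G(X_i)$. Hence $\sum_i\rho_i(G)\le C\Lambda^4$ for all subprobabilities. Apply this to $(f_G+f_*)/2$, whose log ratio at $X_i$ is $\rho_i(G)/2+\log\cosh\{\rho_i(G)/2\}$. This proves (c). ∎

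Put $d(N)=\log\Gamma(1+N)-N\log N+N$. By Stirling's formula,
$$-C\le d(N)-\tfrac12\log(1+N)\le C\min(1,\sqrt N).\tag{6}$$
The formula for the divergence between two normal laws gives
$$K_t\ge\tfrac12(1-p_t)\{\log(1+N_t)-1\}.\tag{7}$$

**Lemma 3.** *(a) Both $\mathcal L(r^\circ)$ and the log marginal likelihood of the untruncated model are at least $\max_G\sum_i\log f_G(X_i)-C\Lambda^4$.*

*Every stable fixed point has the following properties, where $\rho_i=\log\{\hat f(X_i)/f_*(X_i)\}$.*

*(b) $n\omega_t\le(1+N_t)e^{-v_t/2}$, $\ \sum_t|n\omega_t-N_t|\lesssim T$, and $\sum_i\min(\rho_i^2,1)\lesssim\Lambda^4$.*

*(c) For every Borel set $A$,*
$$\Big|\sum_tn\omega_t\{P(\mu_t+e\in A)-P(e\in A)\}\Big|\lesssim s+T+\sqrt{TnP(e\in A)}.$$
*The same holds with $N_t$ in place of $n\omega_t$.*

*(d) For every $i$, $\ n\hat f(X_i)\ge T^{-C}\exp[-X_i^2/\{2(1+\sigma^2)\}]$.*

*(e) For every listed replacement, with new column masses $N'_j$,*
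$$\sum_{t\in\mathcal A}\{\log(1+N_{\ge t})-d(N_t)+K_t\}\le\sum_ia_i\log\frac{L_{G_{\mathcal A}}(X_i)}{L_{G'}(X_i)}+\sum_j\Big\{\log(1+N_j')+\frac{\nu_j^2}2+C\log T\Big\}.$$
*If $\nu_j=0$, the term $\log(1+N'_j)$ can be halved.*

*Proof.* We first bound the terms of (2) before and after a replacement. Put
$$H(G)=\sum_ia_i\log\{N_{\mathcal A}L_G(X_i)/a_i\}-N_{\mathcal A}.$$
Since $\log M(N_t,Y_t)=\mu_tY_t-N_t(\mu_t^2+v_t)/2-K_t$, the log-sum inequality in each row gives
$$\sum_{t\in\mathcal A}F_t\le H(G_{\mathcal A})+\sum_{t\in\mathcal A}\{d(N_t)-K_t\}.\tag{8}$$
For the new columns, substitute (4) and use $\sum_jN'_j\log(N'_j/w'_j)\ge N_{\mathcal A}\log N_{\mathcal A}$. This gives
$$\sum_jF'_j\ge H(G')+\sum_j\{d(N'_j)+\log M(N'_j,Y'_j)-\nu_jY'_j+N'_j\nu_j^2/2\}.\tag{9}$$
By (6), each term in braces is at least $-\nu_j^2/2-C\log T$. If $\nu_j=0$, it is at least $\frac12\log(1+N'_j)-C$, because $M\ge w_0$.

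Next consider $O=\sum_{t\le T}\log(1+N_{\ge t})$. Deleting columns removes their terms and decreases the others. Inserting a column of mass $N$ raises each earlier term by at most $1/T$ and adds a term of at most $\log\{(T+1)(1+N)\}$. An insertion thus increases $O$ by at most $\log(1+N)+2\log T$.

(a) Use (9) with $a_i=1$. There are $O(R^2)$ columns, each costing $O(R^2)$, so Lemma 2(a) gives the bound on $\mathcal L(r^\circ)$. The last column of $r^\circ$ is zero. Hence $\mathcal L(r^\circ)$ is also an evidence lower bound for the untruncated model.

(b) Let $\omega=\sum_t\omega_t$. Combine (a), (3) and Lemma 2(b) to obtain
$$n(1-\omega)+nh^2(\hat f/\omega,f_*)+\sum_{t<T}\mathrm{KL}(q(V_t)\|\mathsf{Unif})\lesssim\Lambda^4.\tag{10}$$
Multiplying the beta means gives $\mathbb E_q\pi_t\le(1+N_t)/n$. The first claim follows by Jensen's inequality. The second follows from the first and (10), and the third from Lemma 2(c).

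(c) By (10), $h=h(\hat f,f_*)\lesssim\Lambda^2/\sqrt n$. Now use
$$\Big|\int_A(\hat f-f_*)\Big|\le2h\Big(\int_Af_*\Big)^{1/2}+h^2,\qquad \Big|\int_Af_*-P(e\in A)\Big|\le\frac sn,$$
together with (b).

(d) The divergence of $\mathsf{Beta}(1+a,1+b)$ from the uniform law increases along rays in $(a,b)\in[0,\infty)^2$, and has a positive definite Hessian at the origin. It is therefore at least $c\min(1,a+b)^2$. Since $N_{\ge t}\ge N_T$, (10) gives $N_T\lesssim R^{-2}$.

Delete observation $i$. By (3), the objective for the remaining rows is at least $\mathcal L(r)-\log\hat f(X_i)$. Put the observation back in column $T$ and reinsert that column. Since $N_TR^2\lesssim1$, formula (2) increases by at least
$$\log\varphi(X_i)-\log n+\frac{\sigma^2X_i^2}{2(1+\sigma^2)}-C\log T.$$
Stability under births proves (d).

(e) The last sum in (2) is at most $O$ for any matrix. At our fixed point it is at least $O-1$, since $N_T\le1$. Combine this with (8), (9), the insertion bound and stability. ∎

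Taking $A=\{|x|>1\}$ and $A=(0,\infty)$ in (c) gives
$$\sum_tn\omega_t\min(\mu_t^2,1)+\Big|\sum_tn\omega_t\{\Phi(\mu_t)-\tfrac12\}\Big|\lesssim s+\sqrt{Tn},\tag{11}$$
and the same bound with $N_t$ in place of $n\omega_t$.

The next lemma is where the variational solution departs from the exact posterior.

**Lemma 4.** *Let $s\le n^{1/2-\delta}$ and $\epsilon\in(0,1)$. Put*
$$x_*=\min\{\sqrt{2\log(n/s^2)},\ \gamma\sqrt{2\ell}\},\qquad\mu_*=(1-\epsilon)x_*/2.$$
*There is a component $t_0$ such that*
$$p_{t_0}\ge2/3,\qquad m_{t_0}^2+\tau_{t_0}^2\lesssim\ell/n,\qquad n-N_{t_0}\le n^{1/2+o(1)}e^{-\mu_*^2/2}.$$

*Proof.* Note that $x_*\asymp\sqrt\ell$. Let $\mathcal A=\{t:|\mu_t|\le\mu_*\}$ and $u=L_{G_{\mathcal A}}-1$. We show that
$$\sum_ia_i\log\{1+u(X_i)\}\le O_P(\sqrt\ell),\tag{12}$$
and then apply (R1).

*Step 1: an envelope for $u$.* For $1\le y\le\mu_*$, take $A=\{|x|>2y\}$ in Lemma 3(c). All terms are nonnegative, and a component with $|\mu_t|\ge y$ contributes at least $N_t\bar\Phi(y)/2$. Since $1\le s\le\sqrt ne^{-y^2}$,
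$$\sum_{|\mu_t|\ge y}(N_t+n\omega_t)\le T^C\sqrt n\,e^{-y^2/2}.\tag{13}$$
In particular $n-N_{\mathcal A}\le n^{1/2-c}$.

Define
$$g_\mu(x)=\frac{L_\mu(x)-1-\mu x}{(e^{\mu^2}-1-\mu^2)^{1/2}},$$
which extends smoothly to $\mu=0$. By (11), (13) and $|\Phi(\mu)-\frac12-\varphi(0)\mu|\le\mu^2$,
$$u(x)=\beta_0x+\sum_{t\in\mathcal A}\beta_tg_{\mu_t}(x),\qquad \beta_t\ge0\ \ (t\in\mathcal A),\qquad |\beta_0|+\sum_{t\in\mathcal A}\beta_t\le\frac{T^C}{\sqrt n}.\tag{14}$$
Let
$$U(x)=\sup_{|\mu|\le\mu_*}e^{\mu x-\mu^2}=\exp\{x^2/4-(|x|-2\mu_*)_+^2/4\}.$$
For $|\mu|\le\mu_*$ we have $|g_\mu|+|\partial_\mu g_\mu|\lesssim(R+|x|)^3U$. Hence $|u|\le E:=T^CU/\sqrt n$ on $[-R,R]$. The same bound holds for $\tilde u=\sum_{t\in\mathcal A}\omega_tL_{\mu_t}-1$. Since $L_\mu\ge1+\mu x-\mu^2/2$, we also have
$$\min(u,\tilde u)\ge-T^C/\sqrt n\quad\text{on }[-R,R].\tag{15}$$

Put $\bar b(x)=\min[1,\ n\exp\{-x^2/(2+2\sigma^{-2})\}]$. We claim that
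$$sE(x_*)\le n^{-c},\qquad n\int_{|x|>x_*}E^2\varphi\le n^{-c},\qquad \sup_x\bar b\,(E+E^2)\le n^{-c}.\tag{16}$$
The first two bounds follow from $x_*-2\mu_*=\epsilon x_*$ and $e^{x_*^2/4}\le\sqrt n/s$.

For the third, let $x_1=\sqrt{2\ell(1+\sigma^{-2})}$. The function $\mu\mapsto\mu x_1-\mu^2$ increases on $[0,\gamma\sqrt{\ell/2}]$ and equals $\ell/2$ at the right endpoint. Since $\mu_*\le(1-\epsilon)\gamma\sqrt{\ell/2}$, we get $U(x_1)\le n^{1/2-c}$. Beyond $x_1$, $\log\bar b$ decreases at rate at least $\gamma\sqrt{2\ell}\ge2\mu_*$, while $\log U$ increases at rate $\mu_*$. This proves (16).

*Step 2: observations with $|X_i|\le x_*$.* In this part of (12), replacing $a_i$ by one costs at most $(n-N_{\mathcal A})T^C/\sqrt n=o(1)$, by (15). Replacing each signal $X_i$ by $e_i$ costs $o(1)$, by (16). This part is therefore at most
$$\sum_{i:|e_i|\le x_*}\{u(e_i)-u(e_i)^2/3\}+o(1).$$

Cover $[-\mu_*,\mu_*]$ by $O(\sqrt\ell)$ unit subintervals $I$, each on one side of zero. Assign each $\mu_t$ to one of them, and let $\beta_I$ be the sum of the corresponding $\beta_t$. The inner product $\int g_\mu g_\nu\varphi$ has numerator $e^{\mu\nu}-1-\mu\nu\ge0$. It is at least $c$ when $\mu,\nu\in I$. Also $g_\mu$ is orthogonal to $x$. Thus
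$$\int u^2\varphi\ge\beta_0^2+c\sum_I\beta_I^2.$$

The $L^2(\varphi)$ norms of $g_\mu$ and $\partial_\mu g_\mu$ are bounded uniformly in $\mu$. By (5),
$$\sum_{|e_i|\le x_*}u(e_i)\le n\int_{|x|\le x_*}u\varphi+\sqrt n\Big(|\beta_0|\xi_0+\sum_I\beta_I\xi_I\Big),$$
where the variables $\xi_0,\xi_I$ do not depend on $u$ and have bounded second moments.

The sum $\sum_{|e_i|\le x_*}g_\mu(e_i)g_\nu(e_i)$ has standard deviation at most $T^C\sqrt n\,U(x_*)\le n^{1-c}$. The same is true of its first and mixed derivatives in $\mu,\nu$, and when either factor is replaced by $e_i$. Apply (5) in each variable, then (14) and (16). Uniformly in $u$, this gives
$$\sum_{|e_i|\le x_*}u(e_i)^2=n\int u^2\varphi+o_P(1).$$
Maximizing over $\beta_0$ and each $\beta_I$, we find that this part of (12) is at most
$$n\int_{|x|\le x_*}u\varphi+C\Big(\xi_0^2+\sum_I\xi_I^2\Big)+o_P(1).\tag{17}$$

*Step 3: observations with $x_*<|X_i|\le R$.* All sums in this step are over these indices. Put $b_i=\varphi(X_i)/\hat f(X_i)$ and $b_i^*=\varphi(X_i)/f_*(X_i)\le2$. By (3), $a_i=b_i\{1+\tilde u(X_i)\}$, so
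$$a_i\log\{1+u(X_i)\}\le b_iu(X_i)+b_iE(X_i)^2.$$

By (15) and Lemma 3(d), $b_i\le T^C\bar b(X_i)$. The same bound holds for $b_i^*$, because the expected number of observations in $[-R,R]$ with $nf_*(X_i)<1/T$ is at most $2R/T$. Only $O(\Lambda^4)$ indices have $|\rho_i|>1$. By (16), they contribute $o(1)$ with either $b_i$ or $b_i^*$.

For the other indices, $|b_i-b_i^*|\le2b_i^*|\rho_i|$. By (16), $\mathbb E\sum b_i^*E(X_i)^2\le n^{-c}$. The Cauchy–Schwarz inequality and Lemma 3(b) now bound this part of (12) by $\sum b_i^*u(X_i)+o_P(1)$.

Finally, $\sum b_i^*X_i$, $\sum b_i^*g_\mu(X_i)$ and the derivative of the latter have variance at most $n^{1-c}$. By (5) and (14),
$$\sum b_i^*u(X_i)=n\int_{x_*<|x|\le R}u\varphi+o_P(1).$$
Add this to (17). Since $\int u\varphi=0$ and $n\int_{|x|>R}|u|\varphi=o(1)$, we obtain (12).

*Step 4: the cost of extra components.* Let $t_0$ be the largest component in $\mathcal A$, so that $N_{t_0}\ge n/(2T)$. Apply Lemma 3(e) with (R1). By (6), component $t_0$ contributes at least $\ell/2-C\log T+K_{t_0}$ to the left side. Hence
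$$K_{t_0}+\sum_{t\in\mathcal A\setminus\{t_0\}}\Big\{\tfrac12\log(1+N_{\ge t})-C\min(1,\sqrt{N_t})\Big\}\le O_P(\sqrt\ell).$$

We claim that the sum of $C\min(1,\sqrt{N_t})-\frac14\log(1+N_{\ge t})$ over these $t$ is at most $C'\log T$. Terms with $N_{\ge t}\ge e^{4C}$ are nonpositive. List the other indices as $t_1<t_2<\cdots$. For them, $\sum_j\log(1+N_{\ge t_j})\ge c\sum_jjN_{t_j}$. The claim follows from $C\sqrt N-cjN\le C^2/(4cj)$.

Consequently
$$K_{t_0}+\tfrac14\sum_{t\in\mathcal A\setminus\{t_0\}}\log(1+N_t)\le\ell^{3/4}$$
with probability tending to one. The other components in $\mathcal A$ thus have total mass $n^{o(1)}$, and (13) gives the bound on $n-N_{t_0}$. By (7), $p_{t_0}\to1$. The last equation in (1) then gives $m_{t_0}^2/\tau_{t_0}^2\lesssim\ell$, and $\tau_{t_0}^2\le2/n$. ∎

### Proof for Lemma 1

**The case $s\le n^{1/2-\delta}$.** Fix $K>36$ and define $x_0$ by $n\bar\Phi(x_0)=Ks$. Then $x_0\to\infty$ and $P_0:=n\varphi(x_0)\asymp Ksx_0$.

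We first show that, with probability at least $1-C/K-o(1)$, every function $y(x)=\frac12\lambda e^{\mu(x-x_0)}$ with $\mu\ge0$ and $\lambda\ge1$ satisfies
$$\sum_{i=1}^n\frac{y(e_i)}{1+y(e_i)}\le n\int y\varphi-\frac{Ks}{12}.\tag{18}$$
The left side divided by $\lambda$ decreases in $\lambda$, so it suffices to take $\lambda=1$.

For $\mu\le x_0$, put
$$k(z)=\int_0^\infty e^{-zx-x^2/2}dx,\qquad\chi=\sqrt{k''/k},\qquad W(\mu)=P_0\,k(2\mu-x_0)\ge Ks.$$
Integration over $x<x_0$ gives $n\int y^2(1+y)^{-1}\varphi\ge W/6$. Let $\xi(\mu)$ be the left side of (18) minus its mean. Splitting the integrals at $x_0$, and using that $k$ and $k''$ decrease, we obtain
$$\mathbb E\xi^2\le2W,\qquad\mathbb E(\xi')^2\le2\chi^2W,\qquad|W'|\le2\chi W.$$
Here $\chi$ is evaluated at $2\mu-x_0$, and the last bound is the Cauchy–Schwarz inequality. Integrating the derivative of $\xi^2/W^2$ gives
$$\mathbb E\sup_{0\le\mu\le x_0}\frac{\xi^2}{W^2}\le\frac2{Ks}+\frac C{P_0}\int_{-\infty}^{x_0}\frac{\chi(z)}{k(z)}dz\lesssim\frac1{Ks}.$$
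For the last step, $k\asymp(1+z)^{-1}$ and $\chi\lesssim(1+z)^{-1}$ on $z\ge0$, while $k\gtrsim e^{z^2/2}$ and $\chi\lesssim1+|z|$ on $z<0$. Markov's inequality proves (18) for $\mu\le x_0$.

For $\mu>x_0$, the left side of (18) is at most
$$\sum_i\big[1\{e_i>x_0\}+\tfrac12e^{x_0(e_i-x_0)}1\{e_i\le x_0\}\big].$$
This has mean $Ks+\frac12P_0\sqrt{\pi/2}$ and variance $O(P_0)$. On the other hand, $n\int y\varphi\ge P_0\sqrt{\pi/2}$. Chebyshev's inequality completes the proof of (18). By symmetry, we may also use (18) with $-e_i$ in place of $e_i$.

Now take $t_0$ from Lemma 4 with $\epsilon=1/2$. By that lemma and Lemma 3(b), $\omega_{t_0}L_{\mu_{t_0}}\ge1-\zeta$ on $[-R,R]$, where $\zeta=T^C/\sqrt n$. For $t\ne t_0$ put $y=\omega_tL_{\mu_t}/(1-\zeta)$. By (3), $r_{it}\le y(X_i)/\{1+y(X_i)\}$. Since $N_t\le n^{1/2-c}$,
$$n\int y\varphi\le\frac{1+N_t}{1-\zeta}\le N_t+2\le s+2+\sum_{i=1}^n\frac{y(e_i)}{1+y(e_i)}.\tag{19}$$

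Suppose that a null index $i$ with $|e_i|\le x_0$ has a label $t\ne0$. Since $p_{t_0}\ge2/3$, we have $t\ne t_0$ and $r_{it}\ge r_{it_0}/2$. Hence $y(e_i)\ge1/2$. Then $y$ or its reflection is of the form in (18), which contradicts (19).

Nonzero labels are therefore confined to signals and to indices with $|e_i|>x_0$. The expected number of the latter is $2Ks$. As $K$ is arbitrary, $\sum_{t\ne0}c_t=O_P(s)$.

**The case $n^{0.49}\le s\le n^{1-\delta}$.** Together with the first case, used with $\delta=0.01$, this covers all $s\le n^{1-\delta}$.

Call a component *central* if $|\mu_t|\le n^{-\delta/3}$. By (11), central components have total weight $1-o(1)$. For each of them, $L_{\mu_t}=1+o(1)$ on $[-R,R]$.

Let $\mathcal A$ be the set of central components with $N_t\ge\sqrt n$, and let $J=\lceil2/\delta\rceil$. If $|\mathcal A|\ge J$, apply (R2) with $J$ points. For $|x|\le R$ and $|\mu|\le1/(2R)$, the Taylor polynomial of $\mu\mapsto L_\mu(x)$ of degree $j-1$ has error $O((R|\mu|)^j)$. Thus $|L_{G_{\mathcal A}}-L_{G'}|\le1/n$ on $[-R,R]$. Lemma 3(e) gives
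$$|\mathcal A|(\ell/4-C)\le J(\ell+C\log T).$$
In all cases $|\mathcal A|\le5J$, so some central component $t_0$ has $\omega_{t_0}\ge c$.

The winning score at $i$ is at least $r_{it_0}/2$. If $i$ has label $t\ne0$, it follows that
$$(1-p_t)\,\omega_tL_{\mu_t}(X_i)\ge c.\tag{20}$$
Let $\mathcal N$ consist of $0$ and the central components that are used as labels.

If $i$ has a label outside $\mathcal N$, then (20) gives $\hat f(X_i)\ge(1+c')\varphi(X_i)$. Hence either $|\rho_i|\ge c''$, or $X_i$ lies in $A=\{f_*\ge(1+c'')\varphi\}$. There are $O(\Lambda^4)$ indices of the first kind. There are $O_P(s)$ of the second, because $\int_Af_*\lesssim\int(f_*-\varphi)_+\le s/n$.

It remains to bound $m_t$ for $t\in\mathcal N\setminus\{0\}$. By (20), $\omega_t\ge c$ and $|m_t|\lesssim|\mu_t|$. If $s\ge\sqrt{Tn}$, then (11) gives $m_t^2\lesssim s/n$.

Let $s<\sqrt{Tn}$, and suppose that $\mu_t^2>s/n\ge n^{-0.51}$. By the second part of (11), another component $t'$ must balance the contribution of $t$, so
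$$\omega_{t'}\min(|\mu_{t'}|,1)\ge n^{-0.255-o(1)}.$$
By the first part of (11),
$$\omega_{t'}\ge n^{-0.01-o(1)},\qquad |\mu_t|,|\mu_{t'}|\le n^{-0.245+o(1)}.$$
Both components have $N\mu^2\ge n^{0.49-o(1)}$, so (1) gives $p_t,p_{t'}\le1/n$.

Apply (R3) to $\mathcal A=\{t,t'\}$. By (6) and (7), the left side of Lemma 3(e) is at least $(1.99-o(1))\ell$. The measures $G_{\mathcal A}$ and $G'$ have second moment at most $n^{-0.5+o(1)}$ and atoms of size at most $n^{-0.2+o(1)}$. The new masses are therefore at most $n$ and $2n^{0.9}$, and the last sum in Lemma 3(e) is at most $(1.9+o(1))\ell$. We reach a contradiction by showing that the likelihood term is at most $o_P(1)$.

Let $H_j$ be the Hermite polynomials for $\varphi$. Since the first two moments agree, on $[-R,R]$ we have
$$D:=L_{G_{\mathcal A}}-L_{G'}=d_3H_3+d_4H_4+O(n^{-1.1+o(1)}),\qquad|d_3|+|d_4|\le n^{-0.7+o(1)}.$$
With $b_i,b_i^*$ as in Lemma 4, (3) and Lemma 3(b) give $a_i/L_{G_{\mathcal A}}(X_i)=\{N_{\mathcal A}+O(T)\}b_i/n$. Both $b_i$ and $b_i^*$ are bounded, so
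$$\sum_i|b_i-b_i^*|\lesssim\sum_i\min(|\rho_i|,1)\lesssim\sqrt{Tn}.$$
The likelihood term is thus at most $(N_{\mathcal A}/n)\sum_ib_i^*D(X_i)+o(1)$. For $j=3,4$, the sum $\sum_ib_i^*H_j(X_i)$ has mean zero and variance $O(n)$. The term is therefore at most $o_P(1)$, and we conclude that $\mu_t^2\le s/n$. ∎

### Proof for Theorems 1 and 2

Let $k_n=\sum_{t\notin\mathcal N}c_t=O_P(s)$. By Lemma 1,
$$\sum_{t\in\mathcal N}c_tL_{m_t}(x)^\kappa\ge n/2\ \text{ on }[-R,R],\qquad\text{so}\qquad Q_{it}\le\frac{2c_t}nL_{m_t}(X_i)^\kappa.\tag{21}$$

*Null coordinates.* Labels in $\mathcal N$ contribute $O(s)$ to the posterior expected loss. Labels with $|m_t|>C\sqrt\ell$ contribute $O(1)$, since $m_t^2L_{m_t}(e_i)^\kappa\le1/n$ when $C$ is large.

Daniels (1945) proved that $\sup_x\#\{i:e_i>x\}/\{n\bar\Phi(x)\}$ exceeds $K\ge1$ with probability $1/K$. The same holds for the lower tail. Each function $L_m^\kappa$ is nonnegative and monotone, with $\int L_m^\kappa\varphi\le1$. Hence $\sup_m\sum_iL_m(e_i)^\kappa=O_P(n)$, and (21) gives
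$$\sum_{i\text{ null}}\ \sum_{t\notin\mathcal N}Q_{it}=O_P(s).$$
The posterior expected loss on null coordinates is therefore $O_P(s\ell)$. When $\mathcal N=\{0\}$, the last display also proves the claim about the number of nonzero coordinates.

For the posterior mean, work on the event $k_n\le Ks$ and put $\bar y(x)=\min\{1,(2Ks/n)e^{x^2/2}\}$. By (21), $\sum_{t\notin\mathcal N}Q_{it}\le\bar y(X_i)$. Splitting the integral where $\bar y$ reaches one gives $n\int\bar y^2\varphi\lesssim Ks/\sqrt\ell$. Thus
$$\sum_{i\text{ null}}\hat\theta_i^2\lesssim s+\ell\sum_i\bar y(e_i)^2=O_P(s\sqrt\ell).$$

*Signals.* Let $R_i=\sum_tQ_{it}(X_i-m_t)^2\le4R^2$ and $\lambda_s=\sqrt{2\log(n/s)}\asymp\sqrt\ell$. As in Jiang and Zhang (2009), Jensen's inequality gives
$$e^{\kappa R_i/2}\le\sum_tQ_{it}e^{\kappa(X_i-m_t)^2/2}=\frac n{\sum_tc_te^{-\kappa(X_i-m_t)^2/2}}.\tag{22}$$
If $|X_i|\le\lambda_s+\ell^{1/4}$, then (21) and (22) give $R_i\le X_i^2+C\le(1+o(1))\lambda_s^2$.

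Call $i$ *regular* if $n\hat f(X_i)\ge sT^{-C}$ and its label has count at least $s/T^2$. If $s<T^2$, then Condition 2 and Lemma 3(d) show that every index is regular.

If $s\ge T^2$, an irregular index has $|\rho_i|>1$, or $nf_*(X_i)<s/T$, or a label of count less than $s/T^2$. The numbers of such indices are $O(\Lambda^4)$, $O_P(Rs/T)$ and $O(s/T)$. They contribute $o_P(s)$ to $\sum R_i$.

Let $i$ be regular with $X_i>\lambda_s+\ell^{1/4}$; the negative case is symmetric. Consider any component with $r_{it}\ge T^{-3}$. By (3), and by Lemma 3(c) with $A=(\lambda_s,\infty)$,
$$n\omega_t\varphi(X_i-\mu_t)\ge sT^{-C},\qquad n\omega_t\bar\Phi(\lambda_s-\mu_t)\lesssim sT.$$
If $\mu_t<\lambda_s$, then $\varphi(X_i-\mu_t)/\bar\Phi(\lambda_s-\mu_t)\lesssim Re^{-\sqrt\ell/2}$. This contradicts the two bounds, because $\log T=o(\sqrt\ell)$.

Hence $\mu_t\ge\lambda_s$, and so $N_t\lesssim sT$. The first inequality in Lemma 3(b) now gives
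$$p_tX_i^2+(1-p_t)\{(X_i-m_t)^2+\tau_t^2\}=(X_i-\mu_t)^2+v_t\lesssim\log T.$$
It follows that $p_t\le1/2$, that $(X_i-m_t)^2+\tau_t^2\lesssim\log T$, and that $m_t^2\ge c\ell$. Since $\ell/\log T$ is of larger order than $\log T$, (1) improves the first bound to $p_t\le T^{-3}$.

The score of label $0$ at $i$ is therefore at most $2T^{-2}$. The component with the largest $r_{it}$ has score at least $1/(2T)$. So the label of $i$ is one of the components just considered, and (22) gives
$$R_i\le(X_i-m_t)^2+\frac2\kappa\log\frac n{c_t}\le\frac{\lambda_s^2}\kappa+O(\log T).$$

Altogether, $\sum_{\text{signals}}R_i\le\{1/\kappa+o_P(1)\}s\lambda_s^2$. Also $\sum_{\text{signals}}e_i^2=O_P(s)$ and $(\hat\theta_i-X_i)^2\le R_i$. The triangle inequality and the bounds for null coordinates prove both theorems. ∎

### Proof for Theorem 3

We may assume $\epsilon<1/2$. Let $\mathcal G=\{G:\sum_i\rho_i(G)\ge-C\Lambda^4\}$. For large $C$, Lemma 3(a) gives $\Pi(\mathcal G^c\mid X)\le e^{-\L^4}$ with $\L=\Lambda$.

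For $\eta\in[1,2]$, put $z_i=\varphi(X_i-\eta)/f_*(X_i)$. By $f_*\ge\varphi/2$ and (5), uniformly in $\eta$,
$$\sum_iz_i=n+O_P(\sqrt n),\qquad\sum_iz_i^2=O_P(n).$$
For $G\in\mathcal G$,
$$\frac{\varphi(X_i-\eta)}{f_G(X_i)}\ge\tilde z_i:=z_i[1-\min\{|\rho_i(G)|,1\}].$$
By Lemma 2(c) and the Cauchy–Schwarz inequality,
$$\sum_i\tilde z_i\ge n-T\sqrt n,\qquad\sum_{i\text{ null}}\tilde z_i\ge(1-o_P(1))n.\tag{23}$$

Put $a=n^{-1/2-\epsilon/2}$ and $b=n^{-1/2-\epsilon/4}$. For $w\in[a,b]$, let $G^+=(1-w)G+w\delta_\eta$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain
$$\prod_i\frac{f_{G^+}(X_i)}{f_G(X_i)}\ge\prod_i\{1+w(\tilde z_i-1)\}\ge\frac12.\tag{24}$$

Under $\mathsf{DP}(1,G_0)$, a size-biased stick has uniform weight and location distribution $G_0$. The renormalized remainder is an independent copy of the process (Pitman, 1996). If $G^{(t)}$ denotes the renormalized remainder after removing stick $t$, then for every $F\ge0$,
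$$\mathbb E\sum_tF(\pi_t,\eta_t,G^{(t)})=\int_0^1\!\!\int\mathbb EF(w,\eta,G)\,dG_0(\eta)\,\frac{dw}w.\tag{25}$$

Call an atom *stray* if it has weight in $[a,2b]$ and location in $[1,2]$. Take $F$ to be the likelihood of $G^+$, multiplied by the indicator that $w\in[a,b]$, $\eta\in[1,2]$, and $G\in\mathcal G$ has no stray atom. At most one term on the left of (25) is nonzero, and then a stray atom exists.

Let $P_1$ be the posterior probability of a stray atom. By (24), (25) and $G_0([1,2])\ge c/\sigma$,
$$P_1\ge\frac{c\ell}{\sigma}\big(1-P_1-e^{-\Lambda^4}\big).$$
Thus $P_1\gtrsim1/\sigma$, and $P_1\to1$ if $\sigma=o(\ell)$.

Given $X$ and a distribution $G\in\mathcal G$ with a stray atom, the coordinates of $\theta$ are independent. By (23), the expected number of null coordinates assigned to that atom is at least $na/2$. With conditional probability tending to one, there are at least $na/4=n^{1/2-\epsilon/2}/4$ of them. Each contributes at least one to the loss. Since $\sigma=n^{o(1)}$ and $e^{-\Lambda^4}=o(1/\sigma)$, both claims follow. ∎

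### Proof for Theorem 4

Under $q$, the expected loss of a coordinate given its component is $O(R^2)$. For a null coordinate in the component $t_0$ of Lemma 4, it is $O(\ell/n)$. Hence, for any fixed $\epsilon'\in(0,1)$,
$$\int\|\theta-\theta^*\|^2dq\lesssim\ell+R^2(s+n-N_{t_0})\le n^{o(1)}\big\{s+\sqrt n\,e^{-(1-\epsilon')^2x_*^2/8}\big\}.$$
Now $\sqrt n\,e^{-x_*^2/8}=\max(s^{1/2}n^{1/4},n^{1/2-\gamma^2/4})\ge s$. Taking $\epsilon'$ small completes the proof. ∎

## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34.

Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* 48.

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

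Blei, D. M. and Jordan, M. I. (2006). Variational inference for Dirichlet process mixtures. *Bayesian Anal.* 1.

Castillo, I. and Mismer, R. (2018). Empirical Bayes analysis of spike and slab posterior distributions. *Electron. J. Stat.* 12.

Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. *Ann. Statist.* 40.

Chérief-Abdellatif, B.-E. and Alquier, P. (2018). Consistency of variational Bayes inference for estimation and model selection in mixtures. *Electron. J. Stat.* 12.

Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. R. Soc. Lond. A* 183.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. B* 54.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

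Hughes, M. C. and Sudderth, E. B. (2013). Memoized online variational inference for Dirichlet process mixture models. *Adv. Neural Inf. Process. Syst.* 26.

Ignatiadis, N. and Kankanala, S. (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* 32.

Martin, R. and Walker, S. G. (2014). Asymptotically minimax empirical Bayes estimation of a sparse normal mean vector. *Electron. J. Stat.* 8.

Miller, J. W. and Harrison, M. T. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. *Adv. Neural Inf. Process. Syst.* 26.

Ouyang, Y. and Liang, F. (2017). A nonparametric Bayesian approach for sparse sequence estimation. arXiv:1702.04330.

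Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Adv. Appl. Probab.* 28.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.

Watanabe, K. and Watanabe, S. (2006). Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *J. Mach. Learn. Res.* 7.

Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. *Ann. Statist.* 48.
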